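# Period Time and Precision in the Separation of Change-Cycle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The change-cycle inequalities of periodic timetabling can be separated in time quadratic in the period time $T$, and a linear bound has been claimed. We study how the exponent depends on the precision of the point to be separated. For integral time bounds and a point with common denominator $Q$, we give an $O(T^{5/3}Q^{2/3}n^2m)$ algorithm for networks with $n$ events and $m$ activities. It finds a most violated inequality for every residue modulo $T$, among closed chains of at most $n$ activities.

Under the Strong Exponential Time Hypothesis, the resulting bound $\min\{T^2,T^{5/3}Q^{2/3}\}$ has the optimal exponent for this task, even if an arbitrary polynomial factor in $m$ is allowed. Under the same hypothesis, merely detecting a violated inequality takes essentially $\min\{T^2,(QT)^{4/3}\}$ time or more. Linear dependence on $T$ is then impossible even for integral points, and for $Q\le T^\theta$ an exponent below two is possible if and only if $\theta<1/2$. These results also hold for flip inequalities, that is, for split cuts.

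## 1 Introduction

Lower bounds for periodic timetabling rely on cutting planes, because the LP relaxation of the periodic event scheduling problem (PESP) of Serafini and Ukovich [18] is very weak. The main families are the cycle inequalities of Odijk [16], the change-cycle inequalities of Nachtigall [15], and their common generalization, the flip inequalities of Lindner and Liebchen [12]. Lindner and Masing [13] showed that the flip inequalities describe the split closure.

For each of these families, a maximally violated inequality can be found in pseudo-polynomial time, and finding one is weakly NP-hard [4, 12, 13]. This leaves the dependence on the period time $T$ undetermined, and for change-cycle inequalities two different bounds have been stated. As reported by Borndörfer, Hoppmann, Karbstein, and Lindner [4], Nachtigall claimed a running time of $O(T(mn+n^2))$. These authors could not reconstruct his argument and proved $O(T^2n^2m)$ instead. Their algorithm solves a separate dynamic program for each residue modulo $T$.

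We ask whether the second factor $T$ is necessary, and whether the answer depends on how fractional the point is. Suppose that the time bounds are integral and that the slacks have a common denominator $Q\le T^\theta$. We prove the following bounds on the best exponent $\sigma$ in a running time $T^\sigma m^{O(1)}$. The lower bounds assume the Strong Exponential Time Hypothesis (SETH).

| | $\theta=0$ | $0<\theta<1/2$ | $\theta\ge 1/2$ |
|---|---|---|---|
| upper bound, a cut for every residue | $5/3$ | $(5+2\theta)/3$ | $2$, by [4] |
| lower bound, a cut for every residue | $5/3$ | $(5+2\theta)/3$ | $2$ |
| lower bound, a single cut | $4/3$ | $(4+4\theta)/3$ | $2$ |

Under SETH, this determines the exponent of the problem solved in [4] at every precision. It refutes the linear bound, and it shows that finding a single cut becomes quadratic exactly at $Q=\sqrt T$. Below this threshold, the exponent for a single cut remains open.

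The algorithm propagates convex hulls and uses Jarník's bound on convex lattice polygons [10]. Both ideas are familiar from parametric sequence alignment [8, 17]. Most of the work lies in the lower bounds. One part of a truth assignment is checked with Behrend's sets [2], as in the Subset Sum lower bound of Abboud, Bringmann, Hermelin, and Shabtay [1]. The other part is encoded in the coefficients of the violated inequality.

To read that part, we use a recursion inspired by the parametric shortest path constructions of Carstensen [5] and Mulmuley and Shah [14], see also [6], and by the register programs of Ben-Or and Cleve [3]. The new requirement is that the path sums must follow one prescribed parabola, and must do so with nearly as many lattice points as Jarník's bound allows.

Section 2 states the separation problems and Section 3 gives the algorithm. Section 4 constructs the paths along a parabola. Section 5 derives the lower bounds.

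## 2 Periodic Timetabling and the Separation Problems

A PESP instance consists of a connected *event-activity network* $\mathcal N=(V,A)$ with $n$ events and $m$ activities, a period time $T$, and bounds $\ell,u\in\mathbb Z^A$ with $0\le \ell_a<T$ and $0\le u_a-\ell_a<T$. In the space of periodic slacks, the LP relaxation is the box $0\le y\le u-\ell$. A point $y$ of this box has *denominator* $Q$ if $Qy$ is integral. We write $[x]_T$ for the remainder of $x$ in $[0,T)$.

A *chain* $C$ is a walk that may traverse activities in either direction. Let $y^+(C)$ and $y^-(C)$ be the sums of $y$ over its forward and backward traversals, and define $\ell^\pm(C)$ likewise. The *residue* of $C$ is $\alpha=[\ell^-(C)-\ell^+(C)]_T$. If $C$ is closed, its *change-cycle inequality* is

$$(T-\alpha)\,y^+(C)+\alpha\,y^-(C)\ \ge\ \alpha(T-\alpha). \tag{1}$$

**Lemma 1.** *If a closed chain violates (1), then so does one of the elementary cycles into which it decomposes.*

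*Proof.* Inequality (1) says that $(y^+(C),y^-(C))$ lies in
$$Y_\alpha=\operatorname{conv}\{(\alpha,0),(0,T-\alpha)\}+\mathbb R^2_{\ge0}.$$
This set contains every $x\ge0$ with $x_1-x_2\equiv\alpha \pmod T$. Adding generators therefore gives $Y_\alpha+Y_{\alpha'}\subseteq Y_{[\alpha+\alpha']_T}$. A closed chain decomposes into elementary cycles and pairs of opposite traversals of one activity. Such pairs have residue zero and satisfy (1). $\square$

The auxiliary network $\tilde{\mathcal N}$ contains, besides each activity $a$, a reversed activity $\bar a$ with $\ell_{\bar a}=-u_a$ and $y_{\bar a}=u_a-\ell_a-y_a$. The *flip inequalities* are the inequalities (1) of $\tilde{\mathcal N}$, where the cycles $(a,\bar a)$ only contribute identities. The *cycle inequalities* are those of the directed circuits of $\tilde{\mathcal N}$ [4, 12]. The box and the flip inequalities together describe the split closure [13, Theorem 3.1].

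**Definition 2.** Let a PESP instance and a point $y$ of its LP relaxation be given.

- The problem SEP is to find an elementary cycle that violates (1), or to report that there is none.
- The problem ALL-SEP is to find, for each residue $\alpha$, a most violated closed chain with residue $\alpha$ and at most $n$ activities, or to report that no such chain is violated.

The versions for flip inequalities use $\tilde{\mathcal N}$ in place of $\mathcal N$.

The dynamic programs of [4, Section 4.1] solve ALL-SEP with $O(T^2n^2m)$ arithmetic operations. By Lemma 1, a solution of ALL-SEP yields one of SEP.

## 3 Separation Algorithm

We handle all residues in one dynamic program. Let $y$ have denominator $Q$ and put $H=QT$. For a finite set $X\subseteq\mathbb Z^2$, let $\operatorname{hull}(X)$ be the list of vertices of $\operatorname{conv}(X\cap[0,H]^2)+\mathbb R^2_{\ge0}$, sorted by the first coordinate.

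**Lemma 3** (Jarník [10]). *The list $\operatorname{hull}(X)$ has $O(H^{2/3})$ entries.*

*Proof.* The differences of consecutive entries are distinct integer vectors of total $1$-norm at most $2H$. Only $O(H^{2/3})$ of them can have norm at most $H^{1/3}$, and at most $2H^{2/3}$ can be longer. $\square$

The *point* of a chain $C$ is $Q\,(y^+(C),y^-(C))$. In Algorithm 1, the list $X^r_{ij}(\alpha)$ holds points of chains from $i$ to $j$ with $r$ activities and residue $\alpha$. Residues are read modulo $T$, and every point keeps a pointer to its predecessor.

---

**Algorithm 1:** Separation for all residues

1. Start with empty lists, and set $X^0_{ii}(0):=\{(0,0)\}$ for all $i\in V$.
2. For $r=1,\dots,n$, and for all $i\in V$, $a=(v,w)\in A$, and $\alpha\in\{0,\dots,T-1\}$, set
$$X^r_{iw}(\alpha):=\operatorname{hull}\big(X^r_{iw}(\alpha)\cup(X^{r-1}_{iv}(\alpha+\ell_a)+(Qy_a,0))\big),$$
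$$X^r_{iv}(\alpha):=\operatorname{hull}\big(X^r_{iv}(\alpha)\cup(X^{r-1}_{iw}(\alpha-\ell_a)+(0,Qy_a))\big).$$
3. For each $\alpha$, minimize $(T-\alpha)x_1+\alpha x_2$ over $\bigcup_{i,r}X^r_{ii}(\alpha)$. Return the corresponding chain if the minimum is less than $Q\alpha(T-\alpha)$.

---

**Theorem 4.** *For points with denominator $Q$, Algorithm 1 solves ALL-SEP with $O(T^{5/3}Q^{2/3}n^2m)$ arithmetic operations. The same bound holds for flip inequalities.*

*Proof.* Residue zero is never violated. Fix $\alpha_0\ne0$ and let $F(x)=(T-\alpha_0)x_1+\alpha_0x_2$. Call a chain *cheap* if its point satisfies $F(x)<Q\alpha_0(T-\alpha_0)$. Such points lie in $[0,H]^2$, and prefixes of cheap chains are cheap.

We claim that, if there is a cheap chain with parameters $i,j,r,\alpha$, then $X^r_{ij}(\alpha)$ contains the point of one that minimizes $F$. Take a minimizing chain. By induction, we may replace its first $r-1$ activities by a stored chain with the same parameters and the same value of $F$. The resulting point is offered in Step 2 and lies in $[0,H]^2$. Taking hulls preserves the minimum of $F$ over the points in this square. This proves the claim, so Step 3 is correct.

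Each of the $O(Tn^2m)$ updates merges two sorted lists and scans the result. By Lemma 3, this takes $O(H^{2/3})$ operations. For flip inequalities, run the algorithm on $\tilde{\mathcal N}$. $\square$

## 4 Paths along a Parabola

As $\alpha$ varies, the boundary lines of (1) in the $(y^+,y^-)$-plane are tangent to a parabola. Our reduction stores part of a truth assignment as a position on this parabola, called an *address*. This section builds small layered graphs, described as programs, whose paths can consult the address many times. A path that does so inconsistently ends up above the parabola.

Fix an integer $k\ge2$. For a large integer $s$, put
$$D=2^{s^2},\qquad \eta=D^{-1/k},\qquad H=D^{3k+4},\qquad S_j=HD^{-3j},\qquad h_j=HD^{-4j}.$$
Asymptotic notation refers to $s\to\infty$. Hidden constants may depend on $k$ and on the clause width $\kappa$ of Section 5, but are uniform in all other data. The maximum norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and the unit vectors are $\mathbf e_1,\mathbf e_2$. The *slope* of $v\in\mathbb R^2$ is $v_2/v_1$. The parabola and the depth below it are
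$$P(t)=H\,(t,\ t^2/2),\qquad \Delta(v)=v_1^2-2Hv_2 .$$

### 4.1 Addresses

For coprime integers $p,q$ with $D/2\le q<D$ and $1\le p\le\eta D$, there is a unique integer matrix
$$M=\begin{pmatrix}q&q'\\p&p'\end{pmatrix},\qquad \det M=1,\qquad 0\le q'<q .$$
It satisfies $1\le p'\le p$. Let $\mathcal M$ be the set of these matrices and put $x_M=p/q$. Möbius inversion gives $|\mathcal M|=3\eta D^2/\pi^2+O(D\log D)=\Theta(\eta D^2)$. Distinct values $x_M$ differ by at least $D^{-2}$. For $0\le x\le3\eta$ we have

$$M\binom1x=(q+q'x)\binom1{x'},\qquad x'=x_M+\frac{x}{q(q+q'x)}, \tag{2}$$

and hence

$$x'\in[x_M,\ x_M+12\eta D^{-2}]\subseteq[1/D,\ 3\eta]. \tag{3}$$

An *address* is a tuple $(M_1,\dots,M_k)\in\mathcal M^k$. Given an address, let $\Pi_j=M_1\cdots M_j$, with $\Pi_0$ the identity. Let $t_j$ be the slope of $\Pi_j\mathbf e_1$, and put $t=t_k$. Let $x_j\in[0,3\eta]$ be the slope of $M_{j+1}\cdots M_k\mathbf e_1$, so that $x_0=t$ and $x_k=0$.

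By (2), $\Pi_j(1,x_j)=r_j(1,t)$ with $r_j=\Theta(D^j)$. Define $\zeta(v)=v_2-tv_1$. Since $\det\Pi_j=1$,

$$\zeta(\Pi_jw)=\frac{w_2-x_jw_1}{r_j},\qquad (\Pi_jw)_1=O(D^j\|w\|). \tag{4}$$

Expanding the definition of $\Delta$ gives

$$\Delta(P(t)+v)=v_1^2-2H\zeta(v). \tag{5}$$

To penalize a wrong guess of $M_j$, we use the following rounded data:
$$\tilde x_M=\frac{\lfloor D^3x_M\rfloor}{D^3},\qquad \rho_M=D^6\,(2\tilde x_M,\ \tilde x_M^2)\in\mathbb Z^2,\qquad \beta_j=\Big\lfloor\frac{S_{j-1}}{sD^6}\Big\rfloor .$$
As $S_{j-1}\ge D^7$, we have $\beta_jD^6=\Theta(S_{j-1}/s)$ and $\|\beta_j\rho_M\|=O(\eta S_{j-1})$.

**Definition 5.** A number $\mu$ is *admissible* if $\eta\le\mu\le2^{O(s)}\eta$. For a given address, a vector $v$ is *$(j,\mu)$-heavy* if
$$\zeta(v)\ \ge\ \Omega(s)\cdot\big(\mu h_j+v_1^2/H\big).$$

Admissible numbers satisfy $2^{O(s)}\mu=o(1)$. A $(j,\mu)$-heavy vector stays heavy when $j$ is increased or $\mu$ is decreased. The constant in $\Omega(s)$ will deteriorate only $O(1)$ times.

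**Lemma 6.** *Let $\mu$ be admissible.*

*(a) If $v$ is a nonempty sum of $O(1)$ many $(j,\mu)$-heavy vectors and $\|w\|=O(\mu S_j)$, then $v+\Pi_jw$ is $(j,\mu)$-heavy.*

*(b) If $s\mu S_j\le K\le2^{O(s)}\mu S_j$, then $K\,\Pi_j\mathbf e_2$ is $(j,\mu)$-heavy.*

*(c) If $j\ge1$, $M\in\mathcal M\setminus\{M_j\}$, and $\|w\|\le\mu S_j$, then $\Pi_{j-1}\big(\beta_j(\rho_M-\rho_{M_j})+Mw\big)$ is $(j,\mu)$-heavy.*

*Proof.* (a) By (4), both $\zeta(\Pi_jw)$ and $(\Pi_jw)_1^2/H$ are $O(\mu h_j)$. The claim follows from the linearity of $\zeta$ and the Cauchy–Schwarz inequality for the first coordinates.

(b) Write $K=\lambda S_j$ and $v=K\Pi_j\mathbf e_2$. Then $\zeta(v)=\Theta(\lambda h_j)$ and $v_1^2/H=O(\lambda^2h_j)$, while $s\mu\le\lambda=o(1/s)$.

(c) Let $\delta=D^2|x_M-x_{M_j}|\ge1$. By (3), $x_{j-1}=x_{M_j}+o(D^{-2})$. For $v=\beta_j\Pi_{j-1}(\rho_M-\rho_{M_j})$, equation (4) gives
$$\zeta(v)=\frac{\beta_jD^6}{r_{j-1}}\Big((\tilde x_M-x_{j-1})^2-(\tilde x_{M_j}-x_{j-1})^2\Big)=\Theta\Big(\frac{\delta^2h_j}{s}\Big),\qquad \frac{v_1^2}{H}=O\Big(\frac{\delta^2h_j}{s^2}\Big).$$
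The entries of $M$ satisfy $p-x_Mq=0$ and $p'-x_Mq'=1/q$. Hence $p-x_{j-1}q$ and $p'-x_{j-1}q'$ are $O(\delta/D)$. For $v'=\Pi_{j-1}Mw$, we get $\zeta(v')=O(\delta\mu h_j)$ and $(v_1')^2/H=O(\mu^2h_j)$. Since $\mu=o(s^{-2})$, the sum $v+v'$ is $(j,\mu)$-heavy. $\square$

### 4.2 Gates and Programs

A *word* is an integer of absolute value less than $D$. In any base, we let the digits of an integer carry its sign. We write $\langle a\rangle\in\mathbb Z^s$ for the vector of base-$2^s$ digits of a word $a$.

*Gates* are word-valued functions of the address, defined recursively. A gate of level $0$ is a constant. A gate of level $j\ge1$ has one of two forms, with an arbitrary word-valued function $\varphi$:

- an *inner gate* $\varphi(f_1,f_2,f_3)$, where the $f_l$ are previously defined gates of level $j$;
- a *reading gate* $\varphi(f_1,f_2,f_3,M_j)$, where the $f_l$ are gates of level $j-1$.

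We use only $O(1)$ gates at a time. Their *wiring* specifies the level, the type, and the inputs of each gate. It will not depend on $s$.

Gates can copy a value to the next level and extract the entries of $M_j$. Schoolbook arithmetic on integers with $O(1)$ base-$D$ digits, including comparison and long division, takes $O(1)$ operations on at most three words each [11, Section 4.3.1]. Branches are handled by evaluating both alternatives and selecting one. So consider an integer obtained by $O(1)$ such arithmetic operations from the entries of $M_1,\dots,M_j$ and from constants of size $D^{O(1)}$. Its base-$D$ digits are gates of level $j$, and their wiring does not depend on the values of the constants.

A *program* has two *banks* of $48s$ integer registers each and consists of $O(1)$ steps. In each step, one chooses an option. Depending on the option and the register contents, the step changes each register by less than $2^s$ and adds a vector of $\mathbb Z^2$ to a *total*. A *run* is a sequence of choices. Our final program starts with zero registers, so its registers stay below $4^s$ in absolute value. We disregard contents outside this range throughout.

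Some steps are marked as *$j$-guesses*. If a program has $N_j$ many $j$-guesses for $j=1,\dots,k$, the *net total* of a run with respect to an address is its total minus
$$\sum_{j=1}^kN_j\,\beta_j\,\Pi_{j-1}\rho_{M_j}.$$
Net totals add up when programs are concatenated.

**Lemma 7.** *Let $f$ be a gate of level $j$, let $\mu$ be admissible, and designate one bank as the input bank. Let $L(a,b)\in\mathbb Z^2$ satisfy $\|L(a,b)\|\le\mu S_j$ for all words $a$ and all contents $b$ of the input bank. There is a program $\operatorname{Add}(f,L)$ with the following properties for every address and all initial contents, where $b$ is the initial content of the input bank.*

*(a) Some run restores both banks and has net total $\Pi_jL(f,b)$. Such a run is called honest.*

*(b) Every other run has net total $\Pi_jL(f,b)+v$, where $v$ is $(j,\mu)$-heavy.*

*The number of steps and their marks depend only on the wiring. Every step has at most $8D^5$ options and adds a vector of norm $o(H)$.*

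*Proof.* We use induction on the gates. At level $0$, a single step adds $L(f,b)$, which has norm at most $\mu H=o(H)$. All other steps constructed below add the zero vector.

Let $j\ge1$. Expand $L=\sum_{h=0}^{3k+3}D^hL_h$ in base $D$, coordinate by coordinate. Every summand obeys the same bound as $L$. We concatenate programs for the summands. By Lemma 6(a), it suffices to treat $L=D^hL_h$ with $\|L_h\|<D$.

*Guesses and codes.* Let $f_1,f_2,f_3$ be the inputs of $f$, and let $i\in\{j,j-1\}$ be their level. A *guess* $\gamma$ consists of three words $a_1,a_2,a_3$ and, for a reading gate, a matrix $M\in\mathcal M$. With $b$ the current content of the input bank, define
$$\omega=\sum_{l=1}^3|\langle a_l\rangle|^2,\qquad
(\chi,\rho)=\begin{cases}\big(L_h(\varphi(\gamma),b),\ 0\big)&\text{for an inner gate,}\\ \big(ML_h(\varphi(\gamma),b),\ \rho_M\big)&\text{for a reading gate.}\end{cases}$$
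For every guess,

$$\omega\le3s4^s,\qquad \|D^h\chi\|\le\mu S_i,\qquad \|\beta_j\rho\|=O(\eta S_i). \tag{6}$$

The eight integers $a_1,a_2,a_3,\omega,\chi_1,\chi_2,\rho_1,\rho_2$ are less than $D^6$ in absolute value. Their base-$2^s$ digits form a vector $\operatorname{code}(\gamma)\in\mathbb Z^{48s}$.

Put $K=\lceil s\mu S_i\rceil$. Consider the following expressions in the entries of a code:
$$U=D^h\chi,\qquad Z=\beta_j\rho+K\Big(\omega-2\sum_l\langle a_l\rangle\cdot\langle f_l\rangle+\sum_l|\langle f_l\rangle|^2\Big)\mathbf e_2 .$$
The bracket equals $\sum_l|\langle a_l\rangle-\langle f_l\rangle|^2$. The expression $U$ is linear and $Z$ is affine in the digits, so both extend to arbitrary bank contents.

In this extension, we omit the digit positions of $\omega$, $\chi$, and $\rho$ that (6) forces to be zero, and for an inner gate we omit $\rho$ altogether. Then every term of $U$ and $Z$ has norm at most $2^{O(s)}\mu S_i$, for all contents and all word values of the $f_l$. Moreover, every term involves at most one $f_l$.

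*The program.* Let $b'$ denote the current content of the other bank.

1. Add $-U(b')-Z(b')$.
2. Choose a guess $\gamma$ and increase $b'$ by $\operatorname{code}(\gamma)$.
3. Add $U(b')+2Z(b')+2Z(0)$.
4. Choose a guess $\gamma'$ and decrease $b'$ by $\operatorname{code}(\gamma')$.
5. Add $-Z(b')$.

Each of lines 1, 3, and 5 stands for three calls $\operatorname{Add}(f_l,\cdot)$, $l=1,2,3$, with the roles of the banks exchanged. These calls exist by induction, for an admissible $\mu'$ with $\mu\le\mu'\le2^{O(s)}\mu$. For a reading gate, lines 2 and 4 are marked as $j$-guesses. The assertions on steps and options follow.

*Correctness.* Suppose first that some call is not honest. The net total then differs from $\Pi_jL(f,b)$ by a nonempty sum of $(i,\mu')$-heavy vectors plus a vector $\Pi_iw$ with $\|w\|=O(\mu'S_i)$. Lemma 6(a) gives (b).

Now suppose that all calls are honest. The initial value of $b'$ cancels, and the net totals of the calls sum to
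$$\Pi_i\big(U(\operatorname{code}\gamma)+Z(\operatorname{code}\gamma)+Z(\operatorname{code}\gamma')\big).$$
For an inner gate, this is the net total of the run. For a reading gate, $2\beta_j\Pi_{j-1}\rho_{M_j}$ has to be subtracted. There are three cases.

- *Both guesses are entirely correct.* Then the two codes agree, both banks are restored, and the net total is $\Pi_jL(f,b)$. This proves (a).

- *Some guessed word $a_l$ differs from $f_l$.* Then the two brackets sum to an integer $z$ with $1\le z\le2^{O(s)}$. By (6), the net total differs from $\Pi_jL(f,b)$ by $\Pi_i(zK\mathbf e_2+w)$ with $\|w\|=O(\mu S_i)$. This is $(i,\mu)$-heavy by Lemma 6(a) and (b).

- *All guessed words are correct, but the guessed matrices $M,M'$ are not both $M_j$.* With $w=L(\varphi(\gamma),b)$, the net total is
$$\Pi_{j-1}\big(\beta_j(\rho_M-\rho_{M_j})+Mw\big)+\Pi_{j-1}\beta_j(\rho_{M'}-\rho_{M_j}).$$
A summand with a wrong matrix is $(j,\mu)$-heavy by Lemma 6(c). A summand with the correct matrix equals $\Pi_jw$ or zero. Lemma 6(a) gives (b). $\square$

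The recursion uses the same two banks at every depth. This will keep the exponent of $D$ in the network size independent of $k$.

### 4.3 Choosing and Testing an Address

For an address, define lattice points near the parabola by $g_0=0$ and
$$g_j=\Pi_j\big(\lfloor\Pi_j^{-1}P(t_j)\rfloor-\mathbf e_2\big),\qquad j=1,\dots,k,$$
where rounding is componentwise.

**Lemma 8.** *We have $\|\Pi_{j-1}^{-1}(g_j-g_{j-1})\|=O(\eta S_{j-1})$.*

*Proof.* By (2), $\Pi_{j-1}(1,0)=\lambda(1,t_{j-1})$ and $\Pi_{j-1}(1,x_{M_j})=\lambda'(1,t_j)$ with $\lambda,\lambda'=\Theta(D^{j-1})$. Taking determinants gives $t_j-t_{j-1}=x_{M_j}/(\lambda\lambda')$. Furthermore,
$$P(t_j)-P(t_{j-1})=\tfrac H2(t_j-t_{j-1})\big((1,t_{j-1})+(1,t_j)\big).$$
The image of this vector under $\Pi_{j-1}^{-1}$ therefore has norm $O(\eta HD^{-3(j-1)})$. Passing to $g_j$ and $g_{j-1}$ contributes only $O(D)$. $\square$

An *address program* consists of $k$ address stages followed by $O(1)$ test stages. Each stage begins with a choice that is remembered until the stage ends.

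In *address stage* $j$, we choose $M_j\in\mathcal M$ and consider the integer vector
$$w^{(j)}=\Pi_{j-1}^{-1}(g_j-g_{j-1})-N_j\beta_j\rho_{M_j}.$$
Here $N_j=O(1)$ is the number of $j$-guesses in the whole program. It depends only on the wiring, so the definition is not circular. By Lemma 8, $\|w^{(j)}\|\le\mu S_{j-1}$ for an admissible $\mu=O(\eta)$.

Once $M_j$ is fixed, each base-$D$ digit of $w^{(j)}$ is a gate $f$ of level $j-1$. For the digit in position $h$ of coordinate $l$, we call $\operatorname{Add}(f,L)$ with $L(a,b)=D^ha\,\mathbf e_l$ if $|D^ha|\le\mu S_{j-1}$, and $L(a,b)=0$ otherwise. If all these calls are honest, the stage has net total $\Pi_{j-1}w^{(j)}$.

In a *test stage*, the initial choice determines a gate $f$ of level $k$, whose wiring does not depend on the choice. We call $\operatorname{Add}(f,L)$ with $L(0,b)=0$ and $L(a,b)=4\mathbf e_2$ for $a\ne0$. The test *passes* if $f=0$.

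The *address of a run* consists of the matrices chosen at the start of the address stages. A run is *accepting* if, with respect to its address, all these calls are honest and all tests pass.

**Proposition 9.** *In an address program, the following holds.*

*(a) An accepting run has total $g_k$, and $\Delta(g_k)$ is positive and of order $\Theta(D^{2k+4})$.*

*(b) Every other run has a total $v$ with $\Delta(v)<0$.*

*(c) The first coordinate of $g_k$ is $\Omega(H/D)$. For distinct addresses, these coordinates differ by $\Omega(D^{k+4})$.*

*Proof.* None of the functions $L$ used by the stages depends on $b$. The terms $N_j\beta_j\Pi_{j-1}\rho_{M_j}$ cancel when we pass from net totals to the total. Thus a run with $z$ failed tests has total
$$g_k+4z\,\Pi_k\mathbf e_2+v'=P(t)+\Pi_kw+v'.$$
Here $v'$ is a sum of $(k,\eta)$-heavy vectors, one for each call of a stage that is not honest. Also $\|w\|=O(1)$, with $-2<w_2\le-1$ if $z=0$ and $w_2>2$ otherwise.

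If some call is not honest, then $\Pi_kw+v'$ is $(k,\eta)$-heavy by Lemma 6(a), and (5) shows that the depth is negative. Otherwise, (4), (5), and $x_k=0$ give the depth
$$O(D^{2k})-2Hw_2/r_k,\qquad\text{where } H/r_k=\Theta(D^{2k+4}).$$
This proves (a) and (b).

For (c), the first coordinate is $Ht+O(D^k)$, and $t\ge1/D$. The intervals $[x_M,x_M+12\eta D^{-2}]$ in (3) are disjoint, so $x_{j-1}$ determines $M_j$ and then $x_j$. Hence $t$ determines the address. As $t$ is a fraction with denominator $O(D^k)$, distinct values differ by $\Omega(D^{-2k})$. $\square$

## 5 Lower Bounds

SETH [9] states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We translate a formula first into an address program and then into a PESP instance.

### 5.1 From Formulas to Programs

Let $k'=O(k)$ and $d=2k-2+k'$. Let $\Phi$ be a $\kappa$-CNF formula on at most $ds^2$ variables. Since $k\lfloor\log_2|\mathcal M|\rfloor\ge(2k-2)s^2$, we can divide the variables into

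- $k$ *address blocks*, whose assignments are encoded injectively by elements of $\mathcal M$, and
- $k'$ *residue blocks*, whose assignments are encoded injectively by words in $[0,D)$.

Group the clauses by the set of blocks they meet. There are $O(1)$ groups, each meeting at most $\kappa$ blocks. We may assume that every group is satisfiable.

Build an address program with one test stage for each group. The stage chooses assignments of the blocks met by the group that satisfy all its clauses. There are at most $D^{2\kappa}$ choices. The test passes if, for each address block $j$ involved, the chosen assignment is encoded by $M_j$.

The residue blocks are checked with Behrend's construction [2]. Put $G=s2^s$ and $B=G^{s+3}=D^{1+o(1)}$, and define
$$\psi(a)=\sum_{i=0}^{s-1}\langle a\rangle_i\,G^i+|\langle a\rangle|^2G^s .$$
If a run chooses $a^0,\dots,a^r$ for residue block $l$ in the stages that involve it, set
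$$E_l=\psi(a^1)+\dots+\psi(a^r)-r\psi(a^0).$$
Set $E_l=0$ for an unused block. The *error* of the run is $E=\sum_{l=1}^{k'}B^{l-1}E_l$. It is a sum of contributions of the individual choices, each of absolute value at most $D^{k'+o(1)}$.

**Lemma 10.** *The formula $\Phi$ is satisfiable if and only if there is an accepting run with $E=0$.*

*Proof.* We have $r<s$ and $|E_l|<B$. Thus $E=0$ implies $E_l=0$ for all $l$. No carries occur in the lowest $s$ base-$G$ digits, so $E_l=0$ implies
$$\sum_{i=1}^r\langle a^i\rangle=r\langle a^0\rangle,\qquad \sum_{i=1}^r|\langle a^i\rangle|^2=r|\langle a^0\rangle|^2 .$$
Hence $\sum_i|\langle a^i\rangle-\langle a^0\rangle|^2=0$, and all choices for block $l$ agree. In an accepting run, the choices for each address block agree as well. Together they satisfy $\Phi$.

Conversely, given a satisfying assignment, choose the address and the options of the test stages accordingly, and perform all calls honestly. $\square$

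### 5.2 From Programs to Networks

Pad the program with idle steps until its number of steps $N=O(1)$ is a power of two. Represent it as a layered digraph. The nodes of a layer are the reachable register contents together with the choice currently remembered. The edges are the options of the next step. Merge all nodes of the last layer with the start node, so that there are $N$ layers in cyclic order.

The two banks have at most $(2\cdot4^s)^{96s}=D^{192+o(1)}$ contents. Hence the graph has $D^{O(\kappa)}$ edges and can be constructed in time $D^{O(\kappa)}$. **The constant in this exponent is absolute.** Each edge $e$ carries the vector $v^e\in\mathbb Z^2$ that it adds to the total and its contribution $E^e$ to the error.

Choose an integer $\tau$ with $2k+3\le\tau\le3k+4$, and put
$$T=D^\tau,\qquad Q=H/T,\qquad R=TD^{-2k-2}\ge D .$$
Let $W$ be a positive integer with $WD^{k'}\le T/D$, and define
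$$\lambda^e=\lfloor v^e_1/Q\rfloor+WE^e=o(T).$$

Replace each edge $e$ by a new event and two activities that point to it: $e^+$ from the tail of $e$, and $e^-$ from the head of $e$. Set
$$y_{e^\pm}=\frac{T}{4N}+\frac{2v^e_2\pm v^e_1}{Q},\qquad \ell_{e^+}=0,\qquad
\ell_{e^-}=\begin{cases}[T/2+\lambda^e]_T&\text{if $e$ belongs to the first step,}\\ [\lambda^e]_T&\text{otherwise,}\end{cases}$$
and let $u_a=\ell_a+T-1$ for all activities. All slacks are $(1+o(1))\,T/(4N)$, and $4N$ divides $T$. So $y$ is a point of the LP relaxation with denominator $Q$. Each run defines an elementary cycle, which traverses its activities $e^+$ forward and its activities $e^-$ backward.

**Lemma 11.** *The only closed chains of $\tilde{\mathcal N}$ that can violate (1) are the cycles of runs and their reversals. In particular, $y$ satisfies all cycle inequalities.*

*Let a run have total $v$ and error $E$, and put $\lambda=\sum_e\lambda^e$. Its cycle has residue $T/2+\lambda$, and the reversal has residue $T/2-\lambda$. Each is violated if and only if*

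$$(\lambda-v_1/Q)^2<\Delta(v)/Q^2. \tag{7}$$

*Moreover, $|\lambda-v_1/Q-WE|\le N$.*

*Proof.* A violated chain has $\alpha\ne0$ and $y^+/\alpha+y^-/(T-\alpha)<1$. Hence

$$y^+<\alpha,\qquad y^-<T-\alpha,\qquad y^++y^-<T-1. \tag{8}$$

The network $\mathcal N$ is bipartite and has no parallel activities. A closed chain that uses a reversed activity $\bar a$ therefore either has length two and uses only $a$ and $\bar a$, or has at least three further traversals. Since $y_{\bar a}=T-1-y_a$, its total slack is at least $T-1$ in both cases, so it is not violated. This covers all cycle inequalities, because $\mathcal N$ has no directed circuit.

A closed chain in $\mathcal N$ alternates between forward and backward traversals. Suppose it has $r\ge1$ of each. If $r>N$, then $y^+,y^-\ge T/4$, and the left-hand side of (1) is at least $T^2/4\ge\alpha(T-\alpha)$.

If $r\le N$ and the chain has winding number zero around the layers, the terms $T/2$ cancel. Then $\min\{\alpha,T-\alpha\}=o(T)$, whereas $y^\pm=\Omega(T)$, so (8) fails. All remaining chains go around the layers once without turning back. These are the cycles of runs and their reversals.

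For the cycle of a run, $\alpha=T/2+\lambda$ and $y^\pm=T/4+(2v_2\pm v_1)/Q$. Using $H=QT$, the left-hand side of (1) minus its right-hand side is
$$\lambda^2-\frac{2\lambda v_1}{Q}+\frac{2Tv_2}{Q}=\Big(\lambda-\frac{v_1}{Q}\Big)^2-\frac{\Delta(v)}{Q^2}.$$
The reversal gives the same inequality. The last assertion accounts for the $N$ roundings. $\square$

### 5.3 The Exponent of the Period Time

**Theorem 12.** *Assume SETH. Fix $\theta\ge0$, $\varepsilon>0$, and $c\ge1$, and consider points with denominator $Q\le T^\theta$.*

*(a) ALL-SEP cannot be solved in time $O(T^{\sigma-\varepsilon}m^c)$, where $\sigma=\min\{2,(5+2\theta)/3\}$.*

*(b) The existence of a violated inequality cannot be decided in time $O(T^{\sigma-\varepsilon}m^c)$, where $\sigma=\min\{2,(4+4\theta)/3\}$.*

*Both statements hold for change-cycle inequalities and for flip inequalities. They remain true if $u_a-\ell_a=T-1$ for all activities and the point satisfies all cycle inequalities.*

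*Proof.* We may assume $\theta\le1/2$ and $\varepsilon<1/3$. Fix $\kappa$, and let $k$ be large in terms of $\kappa$, $c$, and $\varepsilon$. Put
$$\tau=\Big\lceil\frac{3k+4}{1+\theta}\Big\rceil .$$
Then $2k+3\le\tau\le3k+4$ and $Q\le T^\theta$. We specify $k'$ and $W$ below. Given a $\kappa$-CNF formula $\Phi$ on $\nu$ variables, take the least $s$ with $ds^2\ge\nu$ and construct the instance above. Then $D^d=2^{\nu+O(\sqrt\nu)}$.

By Proposition 9, the right-hand side of (7) is negative unless the run is accepting. For accepting runs it is $\Theta(R^2)$, because $D^{k+2}/Q=R$. In particular, every accepting run with $E=0$ gives a violated inequality.

*Reduction for (b).* Choose $k'=2k$ and $W=DR$, so that $WD^{k'}=T/D$. If $E\ne0$, the left-hand side of (7) is at least $(DR-N)^2$, and (7) fails. By Lemmas 10 and 11, a violated inequality exists if and only if $\Phi$ is satisfiable.

*Reduction for (a).* Choose $k'=\tau-2$ and $W=D$, so that again $WD^{k'}=T/D$. Call a residue $\alpha$ *central* if
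$$|\alpha-T/2-(g_k)_1/Q|\le N$$
for some address. There are at most $D^{2k}\le T/D$ addresses, so the central residues can be listed in time $O(T)$. We claim that $\Phi$ is satisfiable if and only if ALL-SEP returns a chain for some central residue.

An accepting run with $E=0$ gives a violated elementary cycle with central residue. Conversely, consider a violated chain whose residue $\alpha$ is central for an address with point $g_k$. The chain comes from an accepting run, with total $g_k'$ say, and $|\lambda-(g_k')_1/Q|=O(R)$ by (7).

By Proposition 9(c), both $(g_k)_1/Q$ and $(g'_k)_1/Q$ are $\Omega(T/D)$, which is much larger than $R$. Thus $\alpha>T/2$ and $\lambda>0$. So the chain is not a reversal, and $\alpha=T/2+\lambda$. It follows that $|(g_k)_1-(g_k')_1|/Q=O(R)$.

For distinct addresses, this quantity is $\Omega(D^2R)$ by Proposition 9(c). Hence $g_k=g_k'$, and Lemma 11 gives $|WE|\le2N$. This forces $E=0$, and Lemma 10 proves the claim.

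*Running time.* In case (b) we have $d=4k-2$, and in case (a) we have $d=2k+\tau-4$. In both cases, $(1+\theta)\tau\le3k+11/2$ yields $\sigma\tau\le d+10$. Since $\sigma\le2$ and $\sigma-\varepsilon>1$, an algorithm as in the statement would decide $\Phi$ in time
$$D^{(1-\varepsilon/2)(d+10)+O(c\kappa)},$$
including the reduction. The constant in $O(c\kappa)$ is absolute. For large $k$, this time is at most $D^{(1-\varepsilon/3)d}=O(2^{(1-\varepsilon/4)\nu})$. As $\kappa$ was arbitrary, this contradicts SETH. $\square$

**Corollary 13.** *Assume SETH. For points with denominator $Q\le T^\theta$, SEP can be solved in time $T^{2-\varepsilon}m^{O(1)}$ for some $\varepsilon>0$ if and only if $\theta<1/2$. It cannot be solved in time $O(T(mn+n^2))$, even for integral slack vectors.*

*Proof.* Combine Theorem 4 with Theorem 12(b). For the second assertion, take $\theta=0$. $\square$

**Corollary 14.** *Let $I$ denote the encoding length of a PESP instance with a rational linear objective. Optimization over the split closure is possible in time $T^2I^{O(1)}$. Under SETH, it is not possible in time $T^{2-\varepsilon}I^{O(1)}$ for any $\varepsilon>0$.*

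*Proof.* In the slack space, the split closure is described by inequalities whose encoding length is polynomial in $m$ and $\log T$. For such polytopes, separation and optimization reduce to each other in oracle-polynomial time [7, Theorem 6.4.9]. The upper bound follows by applying the algorithm of [4] to $\tilde{\mathcal N}$. The lower bound follows from Theorem 12(b) with $\theta=1/2$. $\square$

*Remark 15.* The hard instances have a period time much larger than the network, so Theorem 12 does not address the dependence on $n$ and $m$ for a fixed period. For $\theta<1/2$, we have determined the exponent of ALL-SEP under SETH, but not that of SEP. For integral slack vectors, the latter lies between $4/3$ and $5/3$.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022. arXiv:1704.04546.

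[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[3] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.

[4] R. Borndörfer, H. Hoppmann, M. Karbstein, and N. Lindner. Separation of cycle inequalities in periodic timetabling. *Discrete Optimization*, 35:100552, 2020. Cited from ZIB-Report 18-16.

[5] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[6] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] D. Gusfield, K. Balasubramanian, and D. Naor. Parametric optimization of sequence alignment. *Algorithmica*, 12:312–326, 1994.

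[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[10] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24:500–518, 1926.

[11] D. E. Knuth. *The Art of Computer Programming, Volume 2: Seminumerical Algorithms*. Addison-Wesley, third edition, 1997.

[12] N. Lindner and C. Liebchen. Determining all integer vertices of the PESP polytope by flipping arcs. In *ATMOS 2020*, volume 85 of *OASIcs*, pages 5:1–5:18, 2020.

[13] N. Lindner and B. Masing. On the split closure of the periodic timetabling polytope. arXiv:2306.02746, 2023.

[14] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2):253–267, 2001.

[15] K. Nachtigall. *Periodic Network Optimization and Fixed Interval Timetables*. Habilitation thesis, Universität Hildesheim, 1998.

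[16] M. A. Odijk. Construction of periodic timetables, part 1: A cutting plane algorithm. Technical Report 94-61, TU Delft, 1994.

[17] L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. *Proceedings of the National Academy of Sciences*, 101(46):16138–16143, 2004.

[18] P. Serafini and W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.
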